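\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}

\title{Extremes of non-convex gradient fields with monotone potentials\\ on random regular graphs and tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove limit theorems for the extremes of zero-average gradient fields, without assuming convexity, on random $r$-regular graphs, $r\ge3$, and on tori of dimension $d\ge3$, where $r=2d$. The potential $V$ is even, satisfies $V'>0$ on $(0,\infty)$ and $V'(t)\ge ct$ near zero, and has $V'(t)\sim\beta t^{p-1}$ at infinity, with $p<d$ on tori. For $p>0$, the extremal process converges after a random centring to a Poisson process of intensity $e^{-z}\mathrm dz$. For $0<p<1$ the random centring differs from an explicit one by a tight shift. For $p=0$ and $\beta>1$ the maximum has order $N^{1/(r\beta-1)+o(1)}$ on $N$ vertices and is Fr\'echet up to a tight factor. The shift and the factor converge to constants for a class of Gaussian mixtures. This gives a Gumbel law for $V(t)=|t|^p$, $0<p<1$, and a Fr\'echet law for $V(t)=\frac\beta2\log(1+t^2)$, $\beta>1$.
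\end{abstract}

\section{Introduction and main results}

On many transient geometries the highest points of the Gaussian free field (GFF) behave like those of an independent sample. This is known for $\Z^d$, $d\ge3$ \cite{CCH15,CCH16}, for the torus \cite{DH19}, and, by recent work of Hartung, Klippel and M\"onch \cite{HKM}, for random regular graphs; see \cite{Mem} for the membrane model on these graphs. The GFF is the quadratic member of the family of gradient fields. In this article we ask how much of its extremal behaviour survives when the potential is not even convex.

For convex potentials, log-concavity provides variance and tail bounds \cite{MP22,Dario}. Non-convex models are harder, and they can have several coexisting phases \cite{BK07}. Fluctuation bounds and scaling limits have been obtained for Gaussian mixtures \cite{BS11,BrS12} and, recently, for a large class of potentials of quadratic growth \cite{BCS26}.

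The closest result on extremes is due to Sellke \cite{Sellke}. He proved localisation and tail bounds for monotone potentials, which in many cases determine the maximum up to constant factors. We are not aware of an earlier limit law for the extremes of a non-convex gradient field. The argument of \cite{HKM} rests on Gaussian interpolation and decay of the Green function. We replace it by a conditional Poisson principle that needs no decay of correlations.

Throughout, $\G_N$ is an $r$-regular graph on $N$ vertices with local limit $(\GG,o)$, of one of two types.
\begin{itemize}
\item[(R)] $\G_N$ is a uniform random $r$-regular graph, $r\ge3$, and $\GG$ is the $r$-regular tree.
\item[(T)] $\G_N=(\Z/n\Z)^d$ with $d\ge3$, so that $N=n^d$, $r=2d$ and $\GG=\Z^d$.
\end{itemize}
The potential $V:\R\to\R$ is even, continuous, and $C^1$ on $(0,\infty)$, with $V(0)=0$. We always assume that
\begin{equation}\label{eq:V}
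V'>0\ \text{ on }(0,\infty),\qquad \liminf_{t\downarrow0}\frac{V'(t)}t>0,\qquad V'(t)\sim\beta t^{p-1}\ \text{ as }t\to\infty,
\end{equation}
where $p\ge0$ and $\beta>0$. \emph{We require $\beta>1$ if $p=0$, and $p<d$ in case} (T). Examples are $|t|^p$ for $0<p\le2$, the potential $\frac\beta2\log(1+t^2)$, and the mixtures of two Gaussians of \cite{BK07}, for all values of their parameters.

Put $Q=e^{-V}$, which is integrable. The \emph{zero-average gradient field} $\phi$ on a finite connected graph $G$ has law $\P_G$, with density proportional to
\[
\prod_{\{x,y\}\in E(G)}Q(\phi_x-\phi_y)\qquad\text{on }\Big\{\sum\nolimits_x\phi_x=0\Big\}.
\]
We write $\P=\P_{\G_N}$. In case (R) our results are quenched: there are sets $\Omega_N$ of graphs, of probability $1-o(1)$, such that the statements hold along every sequence $\G_N\in\Omega_N$. Limits that do not depend on this sequence therefore also hold in the annealed sense.

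Let $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$ be the ordered values of the field, and let $\gamma_1<\gamma_2<\cdots$ be the points of a unit-rate Poisson process on $[0,\infty)$. The points $-\log\gamma_j$ then form a Poisson process of intensity $e^{-z}\mathrm dz$. For sequences, $\Rightarrow$ denotes convergence of finite-dimensional distributions. It amounts here to joint convergence of the extremal process and the maximum.

For $p>0$, let $\bar p=\max\{p,1\}$ and $\cE(w)=\sum_e|\nabla_ew|^{\bar p}$. Define the capacity
\begin{equation}\label{eq:cap}
\cc=\inf\{\cE(w):\ w:\GG\to\R,\ w(o)=1,\ w\to0\text{ at infinity}\}
\end{equation}
and the scales
\begin{equation}\label{eq:scales}
u_N=\Big(\frac{p\log N}{\beta\cc}\Big)^{1/p},\qquad b_N=\frac{u_N}{p\log N}.
\end{equation}
We have $\cc=r$ if $p\le1$. On the tree, $\cc=r\big(1-(r-1)^{-1/(p-1)}\big)^{p-1}$ if $p>1$.

\begin{theorem}[Universality of the extremal process]\label{thm:main}
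Assume \eqref{eq:V} with $p>0$, and $p<d$ in case \textup{(T)}. Then $\phi_{(1)}/u_N\to1$ in probability, and there are random variables $A_N$, functions of the field, such that
\[
\Big(\frac{\phi_{(j)}-A_N}{b_N}\Big)_{j\ge1}\ \Longrightarrow\ (-\log\gamma_j)_{j\ge1}.
\]
In particular, the gaps $j(\phi_{(j)}-\phi_{(j+1)})/b_N$, $j\ge1$, converge jointly to independent standard exponential variables.
\end{theorem}

For sublinear potentials, the randomness of the normalisation is carried by one spatial average. Set
\[
Z_x=\int_\R\prod_{y\sim x}Q(t-\phi_y)\,\mathrm dt,\qquad \Theta_N=\frac1N\sum_x\frac1{Z_x},\qquad F(s)=\int_s^\infty Q(t)^r\,\mathrm dt,
\]
and define $a_N$ by $NF(a_N)=1$.

\begin{theorem}[Sublinear and logarithmic potentials]\label{thm:sub}
Assume \eqref{eq:V} with $0<p<1$, or with $p=0$ and $\beta>1$. Then $(\log\Theta_N)$ is tight. Along any subsequence on which $\Theta_N\Rightarrow\Theta$, the following holds with $\Theta$ independent of $(\gamma_j)$.
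\begin{enumerate}[(i)]
\item If $0<p<1$, then $\big((\phi_{(j)}-a_N)/b_N\big)_{j\ge1}\Rightarrow\big(\log(\Theta/\gamma_j)\big)_{j\ge1}$.
\item If $p=0$, then $\big(\phi_{(j)}/a_N\big)_{j\ge1}\Rightarrow\big((\Theta/\gamma_j)^{1/\alpha}\big)_{j\ge1}$, where $\alpha=r\beta-1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence of the intensity]\label{thm:theta}
In the setting of Theorem~\ref{thm:sub}, suppose in addition that
\begin{equation}\label{eq:mix}
Q(t)=\int_\R\exp\big(-\tfrac12e^\tau t^2-\Phi(\tau)\big)\,\mathrm d\tau
\end{equation}
for a strictly convex $\Phi\in C^1(\R)$. Then $\Theta_N$ converges in probability to a constant $\Theta=\Theta(V,\GG)\in(0,\infty)$. In case \textup{(R)},
\begin{equation}\label{eq:theta}
\frac1\Theta=\lim_{R\to\infty}\int_\R(Q*\mu_R)(t)^r\,\mathrm dt,
\end{equation}
where $\mu_0=\delta_0$ and $\mu_{R+1}$ is the probability measure with density proportional to $(Q*\mu_R)^{r-1}$.
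\end{theorem}

\begin{corollary}[Gumbel and Fr\'echet laws]\label{cor}
In both cases \textup{(R)} and \textup{(T)}, with the constant $\Theta$ of Theorem~\ref{thm:theta}, the following holds. If $V(t)=|t|^p$ with $0<p<1$, then for $z\in\R$,
\[
\P\Big(r\phi_{(1)}^p\le\log N+\big(\tfrac1p-1\big)\log\log N+z\Big)\longrightarrow\exp\Big(-\frac{\Theta}{p\,r^{1/p}}\,e^{-z}\Big).
\]
If $V(t)=\frac\beta2\log(1+t^2)$ with $\beta>1$, then for $z>0$,
\[
\P\big(\phi_{(1)}\le zN^{1/(r\beta-1)}\big)\longrightarrow\exp\Big(-\frac{\Theta}{r\beta-1}\,z^{-(r\beta-1)}\Big).
\]
\end{corollary}

\begin{remark}
Outside the setting of Theorem~\ref{thm:theta} we do not prove that the normalisation can be taken deterministic. We expect that it cannot when phases coexist, but we do not prove this either. For $V(t)=t^2/(2r)$, Theorem~\ref{thm:main} recovers the leading order and the gap statistics of \cite{HKM}, but not their explicit centring.
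\end{remark}

The proofs have three ingredients.
\begin{itemize}
\item[(1)] A conditional Poisson principle for Markov fields (Section~2). If the high points are isolated peaks, they form a Poisson process on the scale given by the sum of the single-site conditional tails.
\item[(2)] A description of the high peaks (Sections 4.1 and 5.1), based on the resistance estimates of Section~3. For $p>0$, the top of a peak follows a minimiser of \eqref{eq:cap}.
\item[(3)] A uniqueness argument for the random conductances behind \eqref{eq:mix} (Section 5.3). Foster's theorem fixes the mean of a strictly increasing observable, which turns a stochastic inequality into an equality.
\end{itemize}
The theorems are proved in Sections 4.2, 5.2 and 5.3. Constants $c,C$ do not depend on $N$, and ``w.h.p.'' means with probability tending to one.

\section{A conditional Poisson principle}

For each $N$, let $\psi=(\psi_x)$ be a real random field on a finite graph with degrees at most $r$. Let $S_x$ be events, and put
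\[
g_x(s)=\one_{S_x}\,\P\big(\psi_x>s\mid\psi_y,\ y\ne x\big),\qquad\Gamma(s)=\sum_xg_x(s).
\]
We assume that $S_x$ and $g_x$ are given functions of $(\psi_y)_{y\sim x}$, and that $g_x$ is continuous in $s$. The next result is a spatial relative of the random time change theorem for point processes \cite{Pap72}. Conditional intensities are used in a similar way in Stein's method for Gibbs processes \cite{SS14}.

\begin{theorem}\label{thm:poisson}
Suppose that there are numbers $l_N$ and $\delta_N\to0$ such that
\begin{enumerate}[(i)]
\item for all $x$ and all configurations, $g_x(l_N)\le\delta_N$, and $S_x$ implies $\psi_y\le l_N$ for all $y\sim x$;
\item w.h.p., $S_x$ occurs for every $x$ with $\psi_x>l_N$;
\item $\#\{x:\psi_x>l_N\}+\Gamma(l_N)\to\infty$ in probability.
\end{enumerate}
Then $\psi_{(j)}>l_N$ w.h.p.\ for each $j$, and $(\Gamma(\psi_{(j)}))_{j\ge1}\Rightarrow(\gamma_j)_{j\ge1}$.

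Moreover, let $Y_N$ be a real function of $\psi$ that changes by $o(1)$, uniformly, when one coordinate is altered. If $Y_N\Rightarrow Y$, the convergence holds jointly, with $Y$ independent of $(\gamma_j)$.
\end{theorem}

\begin{proof}
Let $I_x$ be the indicator of $S_x\cap\{\psi_x>l_N\}$. Write $\psi^{x,s}$ for $\psi$ with its value at $x$ replaced by $s$. For every non-negative function $B$,
\begin{equation}\label{eq:GNZ}
\E[I_xB(\psi)]=\E\int_{l_N}^\infty B(\psi^{x,s})\,|\mathrm dg_x(s)|.
\end{equation}
By (i), passing from $\psi$ to $\psi^{x,s}$ changes $\Gamma$ by at most $r\delta_N$ on $[l_N,\infty)$.

Fix $L>0$ and let $W=\sum_xI_x\one\{\Gamma(\psi_x)\le L+1\}$. For large $N$, \eqref{eq:GNZ} gives
\[
\E W\le\E\int_{l_N}^\infty\one\{\Gamma(s)\le L+2\}\,|\mathrm d\Gamma(s)|\le L+2.
\]
On $\{\Gamma(l_N)\le L+1\}$ we have $\sum_xI_x=W$, so this event has probability $o(1)$ by (ii) and (iii). Hence $\Gamma(l_N)\to\infty$ in probability.

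Let $f\ge0$ be a Lipschitz function on $[0,\infty)$ supported in $[0,L]$, and let $\chi:\R\to[0,1]$ be Lipschitz. Put
\[
X=\sum_xI_xf(\Gamma(\psi_x)),\qquad\varphi_N(\theta)=\E\big[\chi(Y_N)e^{-\theta X}\big],\quad\theta\in[0,1].
\]
Then $-\varphi_N'(\theta)=\sum_x\E[I_xB_x]$, where $B_x=\chi(Y_N)f(\Gamma(\psi_x))e^{-\theta X}$. On $S_x$, the neighbours of $x$ lie below $l_N$, so altering $\psi_x$ changes no $I_y$ with $y\ne x$. Thus, on $S_x$ and for $s>l_N$,
\[
X(\psi^{x,s})=X(\psi)+f(\Gamma(s))-I_xf(\Gamma(\psi_x))+O(\delta_N(1+W)),
\]
where the right-hand side is evaluated at $\psi$. Consequently, the difference
\[
B_x(\psi^{x,s})-\chi(Y_N)e^{-\theta X}f(\Gamma(s))e^{-\theta f(\Gamma(s))}
\]
vanishes unless $\Gamma(s)\le L+1$, and its modulus is at most $o(1)(1+W)+CI_x\one\{\Gamma(\psi_x)\le L\}$. Integrate against $|\mathrm dg_x(s)|$ and sum over $x$. The first error contributes at most $o(1)(1+W)(L+1)$, and the second at most $C\delta_NW$. Substituting $v=\Gamma(s)$ in the main term, we obtain, uniformly in $\theta$,
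\[
\varphi_N'(\theta)=-\varphi_N(\theta)\int_0^\infty f(v)e^{-\theta f(v)}\,\mathrm dv+o(1).
\]
Therefore $\varphi_N(1)=\E[\chi(Y_N)]\exp\big(-\int_0^\infty(1-e^{-f})\big)+o(1)$. So $\sum_xI_x\delta_{\Gamma(\psi_x)}$ converges on $[0,\infty)$ to a unit-rate Poisson process, independent of $Y$. Since $\Gamma$ is non-increasing, the claim follows from (ii).
\end{proof}

\section{Resistance and tail estimates}

\subsection{Geometry of $\G_N$}

Write $\partial A$ for the edge boundary of a vertex set $A$. Call $A$ a \emph{side} if both $A$ and its complement are non-empty and connected. In case (R), fix any number $d>\max\{2,p\}$. There are $h>0$ and $\ell_N\to\infty$ such that the following holds for large $N$; in case (R) it holds with probability $1-o(1)$ and defines $\Omega_N$.
\begin{itemize}
\item[(G1)] $\G_N$ is $r$-connected, and $|\partial A|\ge h|A|^{1-1/d}$ whenever $|A|\le2N/3$.
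\item[(G2)] Each vertex lies in at most $C^m$ sides $A$ with $|A|\le2N/3$ and $|\partial A|=m$.
\item[(G3)] All but at most $\log N$ vertices are \emph{good}, meaning that their $\ell_N$-neighbourhood is isomorphic to that of $o$ in $\GG$.
\end{itemize}
We will often use that each vertex lies in at most $(er)^k$ connected sets of size $k$. In case (R), the graph is $r$-connected \cite{Wor81} and satisfies $|\partial A|\ge h|A|$ \cite{Bol88}, which gives (G1) and (G2). For (G3), see \cite[Lemma 4.2]{HKM}.

In case (T), (G1) and (G3) are standard. For (G2) we argue as in \cite{Tim07}. Link two edges if they lie on a common unit square. Each linked component of $\partial A$ meets every square in an even number of edges, so it defines an element of the cohomology group $(\Z/2\Z)^d$ of the torus. If there were more than $d+1$ components, a non-empty proper subfamily would sum to zero and hence be a cut. This is impossible, since the boundary of a side is a minimal cut. All components lie within distance $|A|\le Cm^2$ of the given vertex, and (G2) follows.

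By the coarea formula and H\"older's inequality, (G1) gives the usual Sobolev inequality: for $1\le a<d$ and $w$ supported on at most $N/2$ vertices,
\begin{equation}\label{eq:sob}
\|w\|_{da/(d-a)}\le C\|\nabla w\|_a.
\end{equation}
It extends to mean-zero $w$ by splitting at a median. It also holds for finitely supported $w$ on $\GG$.

A \emph{modification} of $\G_N$ is a connected graph $G$ obtained by deleting one vertex, or a bounded number (possibly zero) of edges. It satisfies the inequality in (G1) and the bound in (G2) for $|A|\le|G|/2$, with other constants. Indeed, boundaries change by a bounded number of edges, and each side of $G$ extends to a side of $\G_N$.

Give each edge $e$ a resistance $\sigma_e^2$. Call a side $A$ \emph{$L$-strong} if at least half the edges of $\partial A$ have $\sigma_e\le L$. The following is a version of the bound of Benjamini and Kozma \cite{BK05}.

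\begin{lemma}\label{lem:res}
Let $G$ be a modification of $\G_N$, and let $A_1,A_2$ be disjoint connected sets. Suppose that every side of size at most $|G|/2$ containing $A_1$ or $A_2$ is $L$-strong. Then the effective resistance between $A_1$ and $A_2$ is at most $CL^2$.
\end{lemma}

\begin{proof}
Let $v$ be the potential of the unit current from $A_1$ to $A_2$. Suppose that $A=\{v\ge s\}$ has size $1\le k\le|G|/2$. By the maximum principle, it is a side containing $A_1$. Its $m\ge ck^{1-1/d}$ boundary edges carry non-negative currents with sum one. So at least $m/4$ of them have $\sigma_e\le L$ and current at most $4/m$. Lowering $s$ by $4L^2/m$ therefore adds at least $m/(4r)$ vertices to $A$.

It follows that lowering $s$ by $CL^2k^{2/d-1}$ doubles $|A|$ or takes it above $|G|/2$. As $d>2$, these amounts are summable over dyadic $k$. Hence $v\ge\max v-CL^2$ on more than half the vertices. Likewise $v\le\min v+CL^2$ on more than half the vertices.
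\end{proof}

\subsection{Domination by independent resistances}

The Gaussian case of the next lemma, and the tail bounds that follow from it, are essentially due to Sellke \cite{Sellke}. We include a short proof.

\begin{lemma}\label{lem:dom}
Let $G$ be a finite connected graph. Let $U$ be even and continuous, with $V-U$ non-decreasing on $[0,\infty)$. Suppose that $e^{-U}$ is proportional to the density of $\sigma\zeta$, where $\sigma>0$ and $\zeta$ are independent and $\zeta$ has an even log-concave density $\rho$. Then $\phi$ can be coupled with variables $(\sigma_e,s_e)_{e\in E(G)}$ so that
\begin{enumerate}[(i)]
\item given these variables, $\phi$ has density proportional to $\prod_e\rho(\nabla_e\phi/\sigma_e)\one\{|\nabla_e\phi|\le s_e\}$;
\item $(\sigma_e)$ is stochastically dominated by independent copies of $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e^{-(V-U)(t)}=\int\one\{|t|\le s\}\,\nu(\mathrm ds)$ for a finite measure $\nu$ on $(0,\infty]$. Expanding both factors of $Q=e^{-U}e^{-(V-U)}$ on every edge gives (i).

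Now integrate out $\phi$ and condition on all the auxiliary variables except $\sigma_e$. The conditional law of $\sigma_e$ is the law of $\sigma$ reweighted by $a\mapsto\E[k(a\zeta)]$. Here $k(t)$ is the integral of the remaining factors over $\{\nabla_e\phi=t\}$. The function $k$ is even, and it is log-concave by Pr\'ekopa's theorem. So the weight is non-increasing in $a$, and the conditional law is dominated by that of $\sigma$. Revealing the edges one at a time gives (ii).
\end{proof}

We use two choices of $U$. First, take $U=V$ and $\zeta$ uniform on $[-1,1]$. Then $\sigma$ has density proportional to $tV'(t)Q(t)$, and $|\nabla_e\phi|\le\sigma_e$. For $p=0$ and any set $D$ of edges, this gives
\begin{equation}\label{eq:steep}
\P_G\big(|\nabla_e\phi|>s\text{ for all }e\in D\big)\le s^{(1-\beta+o(1))|D|}\qquad\text{as }s\to\infty.
\end{equation}

Second, put $q=\min\{p,2\}$ and
\[
U(t)=\varepsilon(1+t^2)^{q/2}\quad\text{if }p>0,\qquad U(t)=\tfrac{1+\beta}4\log(1+\varepsilon t^2)\quad\text{if }p=0.
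\]
By \eqref{eq:V}, $V-U$ is non-decreasing for small $\varepsilon$. The function $e^{-U}$ is integrable and completely monotone in $t^2$, so we may take $\zeta$ standard Gaussian. We call this the \emph{Gaussian representation}. Given the auxiliary variables, $\phi$ is the GFF with resistances $\sigma_e^2$, conditioned on a symmetric convex set. Completing the square and using Anderson's inequality \cite{And55}, we get for all real $(\theta_e)$
\begin{equation}\label{eq:subg}
\E_G\Big[\exp\Big(\sum_e\theta_e\nabla_e\phi\Big)\,\Big|\,(\sigma_e,s_e)_e\Big]\le\exp\Big(\frac12\sum_e\theta_e^2\sigma_e^2\Big).
\end{equation}
Also, a side with $m$ boundary edges fails to be $L$-strong with probability at most
\begin{equation}\label{eq:weak}
2^m\,\P(\sigma>L)^{m/2}.
\end{equation}

\begin{lemma}\label{lem:tail}
\begin{enumerate}[(i)]
\item Let $p>0$. If a linear functional $\Lambda$ on a finite connected graph $G$ satisfies $|\Lambda w|\le\|\nabla w\|_2$ for all $w$, then $\P_G(|\Lambda\phi|>t)\le2e^{-ct^q}$.
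\item Let $G$ be a modification of $\G_N$. The differences $\phi_y-\phi_z$ are tight under $\P_G$, uniformly in $N$, $G$, $y$ and $z$. If $p>0$, then $\P_G(|\phi_y-\phi_z|>t)\le2e^{-ct^q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $\Lambda w=\sum_e\theta_e\nabla_ew$ with $\sum_e\theta_e^2\le1$. By \eqref{eq:subg} and Jensen's inequality, for integers $k\ge1$,
\[
\E_G(\Lambda\phi)^{2k}\le(Ck)^k\,\E\sigma^{2k}\le C^k\,\E(\sigma\zeta)^{2k}\le(Ck^{1/q})^{2k}.
\]
This gives the tail bound.

For (ii), Lemma~\ref{lem:res} with $\sigma_e\equiv1$ shows that $|w_y-w_z|\le C\|\nabla w\|_2$, so the case $p>0$ follows from (i). In general, by (G2) and \eqref{eq:weak}, the hypothesis of Lemma~\ref{lem:res} holds for $\{y\}$ and $\{z\}$ with probability tending to one as $L\to\infty$. On that event, apply \eqref{eq:subg} to multiples of the unit current from $y$ to $z$.
\end{proof}

From now on, fix a vertex $o_N\in\G_N$ and put $\psi=\phi-\phi_{o_N}$. This is a Markov field. For $x\ne o_N$, the conditional density of $\psi_x$ given the other values is
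\begin{equation}\label{eq:cond}
Z_x^{-1}e^{-H_x(t)},\qquad H_x(t)=\sum_{y\sim x}V(t-\psi_y).
\end{equation}
When applying Theorem~\ref{thm:poisson} to $\psi$, we always take $S_{o_N}=\emptyset$.

\section{Extrema for potentials of power growth}

In this section $p>0$ and $u=u_N$. Note that $\frac\beta pu^p=\frac1\cc\log N$.

\subsection{The shape of a high peak}

\begin{lemma}\label{lem:var}
We have $\cc>0$, and there is $\lambda\in[0,1)$ with $r(1-\lambda)^{p-1}=\cc$ such that the following holds; if $p\le1$, then $\lambda=0$. Let $x_N\in\G_N$ be good, and let $w_N$ be supported on at most $N/2$ vertices. If $\limsup\cE(w_N)\le\cc$ and $\liminf w_N(x_N)\ge1$, then $w_N(x_N)\to1$ and $\max_{y\sim x_N}|w_N(y)-\lambda|\to0$.
\end{lemma}

\begin{proof}
Replacing $w$ by $(w-\delta)_+/(1-\delta)$ shows that finitely supported functions give the same infimum in \eqref{eq:cap}. By \eqref{eq:sob} and Fatou's lemma, $\cc>0$ and a minimiser $w$ exists.

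If $p>1$, the minimiser is unique by strict convexity, and non-negative since $|w|$ is also a minimiser. By symmetry it takes one value $\lambda$ at all neighbours of $o$. We have $\cE(w+s\one_o)\ge\cc(1+s)^p$, with equality at $s=0$. Differentiating gives $\lambda<1$ and $r(1-\lambda)^{p-1}=\cc$. On the tree, $w$ is radial, and the Euler--Lagrange equation makes its increments geometric with ratio $(r-1)^{-1/(p-1)}$. This ratio is therefore $\lambda$, which gives the formula for $\cc$ in Section~1.

Let $p\le1$. A finite non-empty subset of $\GG$ has at least $r$ boundary edges, and at least $2r-2$ if it contains an edge. The coarea formula gives $\cE(w)\ge r+(r-2)\min\{1,|w(y)|\}$ for $y\sim o$. Hence $\cc=r$, and every minimiser vanishes at the neighbours of $o$.

Finally, $w_N$ is bounded in $\ell^{d\bar p/(d-\bar p)}$ by \eqref{eq:sob}. Seen from $x_N$, any subsequential pointwise limit therefore vanishes at infinity. It has energy at most $\cc$ and value at least one at $o$. So it is a minimiser in \eqref{eq:cap}.
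\end{proof}

\begin{prop}\label{prop:shape}
The following statements hold in probability.
\begin{enumerate}[(i)]
\item $\psi_{(1)}/u\to1$, and $\#\{x:\psi_x>(1-\delta)u\}\to\infty$ for every $\delta>0$.
\item If $l_N/u\to1$, then $\max\{|\psi_y/u-\lambda|:\ y\sim x,\ \psi_x>l_N\}\to0$, where $\max\emptyset=0$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: high clusters are small.} Since $d>\max\{2,p\}$, we have $q(\frac1p+\frac12-\frac1d)>1$. Thus, for small $\eta>0$, the numbers
\[
T=u(\log N)^{-\eta},\qquad k=\lceil(\log N)^{1-\eta}\rceil
\]
satisfy $T\to\infty$ and $(Tk^{1/2-1/d})^q/\log N\to\infty$. By \eqref{eq:sob}, any signed average of a mean-zero function $w$ over $k$ vertices is at most $Ck^{1/d-1/2}\|\nabla w\|_2$. Apply Lemma~\ref{lem:tail}(i), with a union bound over the at most $N(2er)^k$ choices of a connected $k$-set and signs. It follows that w.h.p.\ there is no connected $k$-set on which $|\phi|>T/2$.

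The same lemma gives $|\phi_{o_N}|\le T/2$ and $\max|\psi|\le C(\log N)^{1/q}$ w.h.p. So the event $\mathcal F$ that the last bound holds, and that all components of $\{|\psi|>T\}$ have fewer than $k$ vertices, has probability $1-o(1)$.

\emph{Step 2: the cost of a cluster.} Let $A$ be the component of $\{|\psi|>T\}$ containing $x$, which is empty if $|\psi_x|\le T$. Let $\hat\psi$ equal $T\operatorname{sgn}\psi$ on $A$ and $\psi$ elsewhere, and put $f=\psi-\hat\psi$. On every edge touching $A$,
\[
|\nabla\psi|=|\nabla\hat\psi|+|\nabla f|,\qquad|\nabla\hat\psi|\le2T.
\]
Define
\[
w^x=f/u\quad\text{if }p>1,\qquad w^x=\big((2T+|f|)^p-(2T)^p\big)/u^p\quad\text{if }p\le1.
\]
By \eqref{eq:V}, for every $\varepsilon>0$ and all $a,b\ge0$,
\[
V(a+b)-V(a)\ge(1-\varepsilon)\tfrac\beta p\big((a+b)^p-a^p\big)-C_\varepsilon.
\]
If $p>1$, then $(a+b)^p-a^p\ge b^p$. If $p\le1$ and $a\le2T$, it is at least $(2T+b)^p-(2T)^p$, which is increasing and subadditive in $b$. In both cases, writing $H(\psi)=\sum_eV(\nabla_e\psi)$,
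\begin{equation}\label{eq:gain}
H(\psi)-H(\hat\psi)\ge(1-\varepsilon)\frac{\cE(w^x)}{\cc}\log N-rC_\varepsilon|A|.
\end{equation}

Fix $A$, which does not contain $o_N$, and condition on $\psi$ outside $A$. Moving each value of $\hat\psi$ on $A$ by at most $1/\log N$ changes $H$ by at most $C|A|$. This bounds the conditional normalising constant from below. Hence the conditional density at $\psi$ is at most $(C\log N)^{|A|}e^{-(H(\psi)-H(\hat\psi))}$.

On $\mathcal F$, the values on $A$ range over a set of volume at most $(\log N)^{Ck}$, and there are at most $C^k$ choices of $A\ni x$. Since $k\log\log N=o(\log N)$, \eqref{eq:gain} gives, for fixed $a>0$ and uniformly in $x$,
\[
\P\big(\mathcal F,\ \cE(w^x)\ge a\big)\le N^{-a/\cc+o(1)}.
\]
Thus w.h.p.\ $\cE(w^x)\le\cc+o(1)$ for all $x$. By (G3), w.h.p.\ $\cE(w^x)=o(1)$ for all $x$ that are not good, and then $|\psi_x|=o(u)$ by \eqref{eq:sob}.

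Let $\psi_x>T$, and let $y=x$ or $y\sim x$. Then $w^x(y)=\psi_y/u+o(1)$ if $p>1$, and $w^x(y)=|\psi_y/u|^p+o(1)$ if $p\le1$. Lemma~\ref{lem:var} now yields (ii), as well as $\psi_{(1)}\le(1+o(1))u$ w.h.p.

\emph{Step 3: there are many peaks.} Choose a finitely supported $w$ on $\GG$ with $w(o)>1-\delta$ and $a:=\sum_e|\nabla_ew|^p<\cc$. For $p\le1$, take a multiple of $\one_o$. Let $R$ be the radius of a ball about $o$ containing its support. In $\G_N$, choose $cN$ disjoint and pairwise non-adjacent balls of radius $R$ that have good centres and avoid $o_N$.

By Lemma~\ref{lem:tail}(ii), w.h.p.\ at least half of these balls have $|\psi|\le T$ on their outer boundary. Given the field outside the balls, the fields inside them are independent. Their normalising constants are bounded, because $Q\le1$ is integrable. So each ball with $|\psi|\le T$ on its outer boundary satisfies $uw\le\psi\le uw+1$ with conditional probability at least $N^{-a/\cc-o(1)}$. As $a<\cc$, this proves (i).
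\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $l_N/u\uparrow1$ so slowly that $\#\{x:\psi_x>l_N\}\to\infty$ in probability. Then let $\varepsilon_N\to0$ so slowly that condition (ii) of Theorem~\ref{thm:poisson} holds for
\[
S_x=\{|\psi_y-\lambda u|\le\varepsilon_Nu\text{ for all }y\sim x\}.
\]
Both choices are possible by Proposition~\ref{prop:shape}.

On $S_x$, integrating over $[\lambda u,\lambda u+1]$ gives $Z_x\ge N^{-o(1)}$. Also
\[
\int_{l_N}^\infty e^{-H_x(t)}\,\mathrm dt\le N^{-r(1-\lambda)^p/\cc+o(1)}=N^{-(1-\lambda)+o(1)}.
\]
Since $\lambda<1$, condition (i) holds. We conclude that $(\Gamma(\psi_{(j)}))_j\Rightarrow(\gamma_j)_j$.

On $S_x$, for $s=(1+o(1))u$ and uniformly in $t\ge s$, we have $H_x'(t)=(1+o(1))r\beta(t-\lambda u)^{p-1}$. Integrating this and using Lemma~\ref{lem:var},
\[
-\frac{g_x(s)}{g_x'(s)}=\int_s^\infty e^{-(H_x(t)-H_x(s))}\,\mathrm dt=\frac{1+o(1)}{r\beta((1-\lambda)u)^{p-1}}=(1+o(1))\,b_N.
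\]
The error is uniform in $x$ and in the configuration. Hence $(\log\Gamma)'(s)=-(1+o(1))/b_N$ for such $s$, unless $\Gamma\equiv0$.

Now $\psi_{(j)}/u\to1$ in probability, $\log\Gamma(\psi_{(j)})$ is tight, and $b_N=o(u)$. So w.h.p.\ the equation $\Gamma(A_N')=1$ has a unique solution, and
\[
\frac{\psi_{(j)}-A_N'}{b_N}+\log\Gamma(\psi_{(j)})\longrightarrow0\quad\text{in probability}.
\]
Set $A_N=A_N'+\phi_{o_N}$, with $A_N'=0$ if there is no solution. This proves the convergence of the extremal process. As $\phi_{o_N}$ is tight, $\phi_{(1)}/u\to1$. The statement about gaps follows because the variables $j\log(\gamma_{j+1}/\gamma_j)$ are independent standard exponentials.\qed

\section{Extrema for sublinear and logarithmic potentials}

In this section $0\le p<1$. We write $\cZ_G$ for the partition function on $G$ with one vertex pinned at zero. It does not depend on the choice of that vertex.

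\subsection{Removing a vertex or a cut}

Put $M_x=\max_{y\sim x}|\psi_y|$.

\begin{lemma}\label{lem:cavity}
For $x\ne o_N$ and every non-negative function $B$ of $(\psi_y)_{y\ne x}$,
\[
\E\Big[\frac B{Z_x}\Big]=\frac{\E_{\G_N-x}[B]}{\E_{\G_N-x}[Z_x]}\le C\,\E_{\G_N-x}[B].
\]
The variables $1/Z_x$ are uniformly integrable under $\P$, uniformly in $N$ and $x$.
\end{lemma}

\begin{proof}
Integrating out $\psi_x$ gives the identity. We have $Z_x\ge e^{-rV(M_x+1)}$, and $M_x$ is tight under $\P_{\G_N-x}$ by Lemma~\ref{lem:tail}(ii). This bounds the denominator from below. Taking $B=\one\{M_x>K\}$ gives uniform integrability. For $x=o_N$, pin a different vertex; $Z_x$ depends only on height differences.
\end{proof}

\begin{prop}\label{prop:log}
Let $p=0$ and $\alpha=r\beta-1$. There is $\delta>0$ such that w.h.p.\ no two adjacent vertices both satisfy $|\psi|>N^{1/\alpha-\delta}$.
\end{prop}

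\begin{proof}
Choose $\delta>0$ with $(1/\alpha-2\delta)(\alpha+\beta-2/r)>1$. Put $s=N^{1/\alpha-2\delta}$, and call an edge \emph{steep} if $|\nabla_e\psi|>s$.

In the Gaussian representation, $\sigma$ has a finite moment of some positive order, so $\P(\sigma>s)\le N^{-c}$. By (G1), (G2) and \eqref{eq:weak}, there is a constant $K$ with the following property. W.h.p., a side $A$ with $|A|\le N/2$ is $s$-strong whenever $|A|\ge K$ or $o_N\in A$.

On this event, Lemma~\ref{lem:res} shows that each connected $K$-set $A_1\not\ni o_N$ has resistance at most $Cs^2$ to $o_N$. Apply \eqref{eq:subg} to the unit current from $A_1$ to $o_N$. It shows that a convex combination of $(\psi_y)_{y\in A_1}$, with weights determined by $(\sigma_e)$, is conditionally sub-Gaussian with variance parameter $Cs^2$. There are $O(N)$ such sets. So w.h.p.\ there is no connected $K$-set on which $\psi>s\log N$, and none on which $\psi<-s\log N$.

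Consequently, a vertex with $|\psi|>N^{1/\alpha-\delta}$ is joined to fewer than $K$ vertices by paths without steep edges. Two adjacent such vertices therefore give a connected set $A$ with $2\le|A|\le2K$, all of whose boundary edges are steep.

Fix such a set and let $m=|\partial A|$. Suppose that deleting $\partial A$ leaves $j+1$ components. Each has at least $r$ boundary edges by (G1), so $r(j+1)\le2m$. Split $\partial A$ into $D$ and $D'$, with $|D'|=j$ and $G=\G_N-D$ connected. By Lemma~\ref{lem:tail}(ii),
\[
\frac{\cZ_{\G_N}}{\cZ_G}=\E_G\prod_{e\in D}Q(\nabla_e\phi)\ge c.
\]
Applying \eqref{eq:steep} to $D'$ in $G$, we get
\[
\P(\text{all of }\partial A\text{ is steep})\le CQ(s)^{m-j}s^{(1-\beta)j+o(1)}=s^{j-\beta m+o(1)}\le s^{-\alpha-(\beta-2/r)(m-r)+o(1)}.
\]
There are $O(N)$ sets $A$ containing a good vertex, and they have $m\ge2r-2\ge r+1$. There are $O(\log N)$ other sets, and they have $m\ge r$. By the choice of $\delta$, the union bound tends to zero.
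\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

Since $Z_x\le\int Q$, the variable $\Theta_N$ is bounded away from zero. It has bounded mean by Lemma~\ref{lem:cavity}. Thus $(\log\Theta_N)$ is tight.

Let $0<\varepsilon\le\frac12$. For large $l$, and for $t\ge l$ and $|a|\le\varepsilon l$, \eqref{eq:V} gives
\begin{equation}\label{eq:long}
r|V(t-a)-V(t)|\le C_0|a|l^{p-1}\le C_0\varepsilon^{1-p}|a|^p,
\end{equation}
where $|a|^0=1$. Put $K_N=\log\log N$. By Lemma~\ref{lem:tail}(ii), we can fix $\varepsilon$ so small that
\[
\omega_N:=\max_{x\ne o_N}\E_{\G_N-x}\Big[e^{C_0\varepsilon^{1-p}M_x^p};\ M_x>K_N\Big]\longrightarrow0.
\]
Choose $L_N\to\infty$ with $L_N\le\log N$ and $L_N\omega_N\to0$. Define $l_N$ by $NF(l_N)=L_N$. Then $l_N\sim u_N$ if $p>0$, and $l_N=N^{1/\alpha+o(1)}$ if $p=0$. We apply Theorem~\ref{thm:poisson} with $S_x=\{M_x\le K_N\}$.

By Proposition~\ref{prop:shape}(ii) or Proposition~\ref{prop:log}, w.h.p.\ every $x$ with $\psi_x>l_N$ has $M_x\le\varepsilon l_N$. By \eqref{eq:cond}, \eqref{eq:long} and Lemma~\ref{lem:cavity},
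\[
\sum_x\P\big(\psi_x>l_N,\ K_N<M_x\le\varepsilon l_N\big)\le CNF(l_N)\,\omega_N\longrightarrow0.
\]
This is condition (ii).

Since $K_Nl_N^{p-1}\to0$, \eqref{eq:long} also gives $g_x(s)=(1+o(1))\one_{S_x}F(s)/Z_x$, uniformly for $s\ge l_N$. On $S_x$ we have $1/Z_x\le N^{o(1)}$, so condition (i) holds. Moreover,
\[
\Gamma(s)=(1+o(1))\,Y_N\,NF(s),\qquad Y_N:=\frac1N\sum_x\frac{\one_{S_x}}{Z_x}.
\]
By Lemma~\ref{lem:cavity}, $\Theta_N-Y_N\to0$ in $L^1$, which gives condition (iii). Altering one coordinate changes $Y_N$ by at most $N^{-1+o(1)}$. Theorem~\ref{thm:poisson} now yields
\[
\big(NF(\psi_{(j)})\big)_{j\ge1}\ \Longrightarrow\ (\gamma_j/\Theta)_{j\ge1}.
\]
By \eqref{eq:V}, $NF(a_N+b_Nz)\to e^{-z}$ if $p>0$, and $NF(a_Nz)\to z^{-\alpha}$ if $p=0$. This proves the theorem with $\psi$ in place of $\phi$.

It remains to control $\phi_{o_N}=-\frac1N\sum_x\psi_x$. If $p>0$, it is tight and $b_N\to\infty$. If $p=0$, then $\max|\psi|/a_N$ is tight, by what we have just proved and symmetry. Furthermore,
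\[
|\phi_{o_N}|\le K_N+\frac{\#\{x:|\psi_x|>K_N\}}N\,\max|\psi|.
\]
By Lemma~\ref{lem:tail}(ii), $\phi_{o_N}/a_N\to0$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:theta} and Corollary~\ref{cor}}

The conductance representation used below appears in \cite{BK07,BS11}, and its logarithmic coordinates in \cite{BrS12}. Monotonicity and wired limits for it were studied in \cite{Buc21}. Standard facts on electrical networks and spanning forests can be found in \cite{LP16}.

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
\emph{Step 1: the conductance model.} By \eqref{eq:mix}, the field on a finite connected multigraph $G$ is a GFF with random conductances $e^{\tau_e}$. By the matrix-tree theorem, $\tau$ has density $\pi_G$ proportional to
\[
\prod_ee^{-\Phi(\tau_e)}\Big(\sum_{\mathcal T}\prod_{e\in\mathcal T}e^{\tau_e}\Big)^{-1/2},
\]
where the sum is over spanning trees. Let $P_e^G(\tau)\in[0,1]$ be $e^{\tau_e}$ times the effective resistance across $e$. It is also the probability that the weighted spanning tree contains $e$. Thus
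\begin{equation}\label{eq:der}
\partial_{\tau_e}\log\pi_G=-\Phi'(\tau_e)-\tfrac12P_e^G.
\end{equation}
This has two consequences.

First, the law of $\tau_e$ lies stochastically between the laws proportional to $e^{-\Phi(\tau)-\tau/2}$ and $e^{-\Phi(\tau)}$. These log-concave functions are integrable, because $\int Q<\infty$ and $Q(0)<\infty$. So $\Phi'$ is integrable under both laws. Hence $\tau_e$ is tight and $\Phi'(\tau_e)$ is uniformly integrable, uniformly over all $G$ and $e$. Integrating \eqref{eq:der} gives
\begin{equation}\label{eq:ibp}
\E_G\Phi'(\tau_e)=-\tfrac12\E_GP_e^G.
\end{equation}

Second, let $G'$ be obtained from $G$ by identifying vertices and deleting loops. By Rayleigh monotonicity, $P_e^{G'}(\tau')\le P_e^G(\tau)$ if $\tau'\ge\tau$ on $E(G')$ and $\tau_e'=\tau_e$. Fix the variables on the deleted edges and integrate \eqref{eq:der} along coordinate directions. This gives
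\[
\pi_{G'}(\tau\vee\tau')\,\pi_G(\tau\wedge\tau')\ge\pi_{G'}(\tau')\,\pi_G(\tau).
\]
By the Holley--Preston inequality \cite{KR80}, this condition implies that $\pi_{G'}$ stochastically dominates the restriction of $\pi_G$ to $E(G')$.

\emph{Step 2: the wired limit.} Let $\GG_R$ be $\GG$ with all vertices outside the ball of radius $R$ about $o$ identified. Write $\E_R$ and $P_e^R$ for the corresponding objects. By Step~1, the laws $\pi_{\GG_R}$ decrease to a limit $\pi_\infty$. Any other exhaustion gives the same limit, so $\pi_\infty$ is invariant under the automorphisms of $\GG$.

The increasing limit $P_e^\infty=\lim_RP_e^R$ is the probability that the wired spanning forest contains $e$. All components of this forest are infinite. A unimodular random infinite connected graph has mean degree at least two \cite[Theorem 6.1]{AL07}. By edge-transitivity, $\E_\infty P_e^\infty\ge2/r$.

For $k\le R$ we have $P_e^R\ge P_e^k$, and $P_e^k$ is a bounded continuous function of finitely many variables. So \eqref{eq:ibp} gives
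\begin{equation}\label{eq:wired}
\E_\infty\Phi'(\tau_e)=-\tfrac12\lim_R\E_RP_e^R\le-\tfrac12\E_\infty P_e^\infty\le-\tfrac1r.
\end{equation}

\emph{Step 3: convergence of the conductances.} Foster's theorem says that $\sum_eP_e^{\G_N}=N-1$. By \eqref{eq:ibp}, the average of $\E\Phi'(\tau_e)$ over the $rN/2$ edges of $\G_N$ tends to $-1/r$.

Choose independent uniform vertices $x,x'$. With probability $1-o(1)$, they are good and at distance more than $2R+2$. Identifying everything outside their $R$-balls then produces two copies of $\GG_R$ glued at one vertex, and the conductance law on this graph is a product. By Step~1 we may couple so that $\tau\le\tau'$ on its edges, where $\tau'$ consists of two independent samples from $\pi_{\GG_R}$.

Fix $k$, and sum the non-negative differences $\Phi'(\tau_e')-\Phi'(\tau_e)$ over the edges touching the $k$-ball about $x$. As $x$ varies, all but $o(N)$ edges are counted equally often. So, as $N\to\infty$ and then $R\to\infty$, the expected sum tends to
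\[
|E(\GG_k)|\,\big(\E_\infty\Phi'(\tau_e)+\tfrac1r\big)\le0.
\]
Therefore \eqref{eq:wired} holds with equality throughout. Since $\Phi'$ is strictly increasing and the variables are tight, $\tau_e'-\tau_e\to0$ in probability on these edges. The same holds around $x'$. Thus the conductances seen from $x$ and $x'$ converge to two independent samples from $\pi_\infty$.

\emph{Step 4: convergence of the gradients.} Given $\tau$, let $\Sigma$ be the covariance matrix of the $2r$ gradients at $x$ and $x'$. Let $\Sigma^k$ be the same matrix after identifying all vertices outside the two $k$-balls. It is block diagonal. Identification is Gaussian conditioning, so $\Sigma-\Sigma^k$ is positive semidefinite. By Foster's theorem and Step~3,
\[
\E\sum_{e\ni x\text{ or }e\ni x'}e^{\tau_e}(\Sigma-\Sigma^k)_{ee}\longrightarrow2r\Big(\frac2r-\E_\infty P_e^k\Big).
\]
The limit tends to zero as $k\to\infty$, by the equality in \eqref{eq:wired}. Hence $\Sigma-\Sigma^k\to0$ in probability as $N\to\infty$ and then $k\to\infty$.

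The gradients at $x$ and at $x'$ are therefore asymptotically independent. Each vector converges to the law obtained by sampling $\tau$ from $\pi_\infty$ and then the gradients at $o$ of the wired GFF with these conductances. Now $1/Z_x$ is a continuous function of the gradients at $x$, and it is uniformly integrable by Lemma~\ref{lem:cavity}. Truncation and a second moment computation give
\[
\Theta_N\longrightarrow\Theta:=\E_\infty[1/Z_o]\qquad\text{in }L^1.
\]

\emph{Step 5: the tree formula.} Since $\E_RP_e^R\to2/r$, the argument of Step~4 shows that the gradients at $o$ in $\GG_R$ have the same limit law. Let $\GG$ be the tree, pin the boundary vertex of $\GG_R$ at zero, and remove $o$. The heights of its neighbours are then independent with law $\mu_R$.

These laws are tight by \eqref{eq:subg} and Lemma~\ref{lem:dom}(ii), because the $(r-1)$-ary tree with i.i.d.\ finite resistances is almost surely transient. As in Lemma~\ref{lem:cavity}, $1/Z_o$ is uniformly integrable and
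\[
\E_R[1/Z_o]=\Big(\int_\R(Q*\mu_R)^r\Big)^{-1}.
\]
Letting $R\to\infty$ proves \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $V(t)=\frac\beta2\log(1+t^2)$, the Gamma integral gives \eqref{eq:mix} with $\Phi(\tau)=\frac12e^\tau-\frac\beta2\tau+\text{const}$. In this case $F(s)\sim s^{1-r\beta}/(r\beta-1)$.

For $V(t)=|t|^p$, we have $Q(t)=\E e^{-t^2S}$, where $S$ is positive stable of index $p/2$. By Simon's theorem \cite{Sim11}, the logarithm of a positive stable variable of index at most $\frac12$ has a log-concave density. This density is positive and real-analytic. Its logarithm cannot be affine on an interval, since it would then be affine on $\R$. So $\Phi$ is strictly convex. In this case $F(s)\sim s^{1-p}e^{-rs^p}/(rp)$.

In both cases, Theorems~\ref{thm:sub} and~\ref{thm:theta} give $\P(\phi_{(1)}\le t_N)\to e^{-\Theta v}$ whenever $NF(t_N)\to v\in(0,\infty)$. The two formulas follow.
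\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AL07} D.~Aldous and R.~Lyons, Processes on unimodular random networks, \emph{Electron. J. Probab.} \textbf{12} (2007).

\bibitem{And55} T.~W.~Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} \textbf{6} (1955).

\bibitem{BK05} I.~Benjamini and G.~Kozma, A resistance bound via an isoperimetric inequality, \emph{Combinatorica} \textbf{25} (2005).

\bibitem{BK07} M.~Biskup and R.~Koteck\'y, Phase coexistence of gradient Gibbs states, \emph{Probab. Theory Related Fields} \textbf{139} (2007).

\bibitem{BS11} M.~Biskup and H.~Spohn, Scaling limit for a class of gradient fields with nonconvex potentials, \emph{Ann. Probab.} \textbf{39} (2011).

\bibitem{Bol88} B.~Bollob\'as, The isoperimetric number of random regular graphs, \emph{European J. Combin.} \textbf{9} (1988).

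\bibitem{BrS12} D.~Brydges and T.~Spencer, Fluctuation estimates for sub-quadratic gradient field actions, \emph{J. Math. Phys.} \textbf{53} (2012).

\bibitem{Buc21} S.~Buchholz, Phase transitions for a class of gradient fields, \emph{Probab. Theory Related Fields} \textbf{179} (2021).

\bibitem{BCS26} S.~Buchholz, C.~Cotar and F.~Schweiger, Gradient Gibbs measures with non-convex potentials and the universality class of the Gaussian Free Field, arXiv:2608.14526.

\bibitem{CCH15} A.~Chiarini, A.~Cipriani and R.~S.~Hazra, A note on the extremal process of the supercritical Gaussian free field, \emph{Electron. Commun. Probab.} \textbf{20} (2015).

\bibitem{CCH16} A.~Chiarini, A.~Cipriani and R.~S.~Hazra, Extremes of the supercritical Gaussian free field, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{13} (2016).

\bibitem{Dario} P.~Dario, Upper bounds on the fluctuations for a class of degenerate convex $\nabla\phi$-interface models, arXiv:2302.00547.

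\bibitem{DH19} S.~Das and R.~S.~Hazra, Extremal process of the zero-average Gaussian free field for $d\ge3$, \emph{Statist. Probab. Lett.} \textbf{146} (2019).

\bibitem{Mem} \emph{Extremes of the zero-average membrane model on random regular graphs}, arXiv:2612.14992.

\bibitem{HKM} L.~Hartung, A.~Klippel and C.~M\"onch, Extremes of the zero-average Gaussian Free Field on random regular graphs, arXiv:2511.14026.

\bibitem{KR80} S.~Karlin and Y.~Rinott, Classes of orderings of measures and related correlation inequalities~I, \emph{J. Multivariate Anal.} \textbf{10} (1980).

\bibitem{LP16} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.

\bibitem{MP22} A.~Magazinov and R.~Peled, Concentration inequalities for log-concave distributions with applications to random surface fluctuations, \emph{Ann. Probab.} \textbf{50} (2022).

\bibitem{Pap72} F.~Papangelou, Integrability of expected increments of point processes and a related random change of scale, \emph{Trans. Amer. Math. Soc.} \textbf{165} (1972).

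\bibitem{SS14} D.~Schuhmacher and K.~Stucki, Gibbs point process approximation: total variation bounds using Stein's method, \emph{Ann. Probab.} \textbf{42} (2014).

\bibitem{Sellke} M.~Sellke, Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality, arXiv:2402.18737.

\bibitem{Sim11} T.~Simon, Multiplicative strong unimodality for positive stable laws, \emph{Proc. Amer. Math. Soc.} \textbf{139} (2011).

\bibitem{Tim07} \'A.~Tim\'ar, Cutsets in infinite graphs, \emph{Combin. Probab. Comput.} \textbf{16} (2007).

\bibitem{Wor81} N.~C.~Wormald, The asymptotic connectivity of labelled regular graphs, \emph{J. Combin. Theory Ser. B} \textbf{31} (1981).

\end{thebibliography}

\end{document}
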